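# On the Number of Nodes Needed to Approach the Simplex Service Capacity in Coded Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coded computing system stores $K$ large matrices on $N$ nodes, one scalar linear combination per node, and serves requests to multiply one of the matrices by a vector. Its *efficiency* is the total request rate that it supports under every popularity distribution, divided by the total node capacity. The simplex code has efficiency just above $1/2$, but uses $2^K-1$ nodes. We study how closely shorter codes can approach it when the vectors of different requests may be combined. For large $K$, fields with at least $K$ elements, and $K\le N\le 2^{\sqrt K}$, the best efficiency falls short of $1/2$ by $\Omega(\log K/\log N)$ and by $O(\log K\log\log N/\log N)$. For small fixed $\epsilon$, efficiency $1/2-\epsilon$ thus requires $K^{\Omega(1/\epsilon)}$ nodes and is achieved with $K^{O(\epsilon^{-1}\log\log K)}$ nodes. Routing each request separately requires exponentially many.

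## I. Introduction

A system that hosts many data objects must cope with changes in their popularity. Aktaş et al. [1] measured this ability by the service capacity region, the set of request rates that can be split among recovering sets without overloading a node. They showed that the binary simplex code, on $N=2^K-1$ nodes of rate $\mu$, serves every demand of total rate at most $(N+1)\mu/2$. Half of the system's capacity is therefore available to whichever object becomes popular. They also proposed their analysis for coded computation, where the objects are matrices and a request asks for a matrix–vector product. This application was developed in [2], [3].

The drawback of the simplex code is its length. The number of nodes needed to cover a given region is studied in [4], [5], and [8] determines the length of capacity-achieving locally decodable codes. If each request is routed to a recovering set, exponential length is unavoidable. To reach efficiency $1/3+\delta$, every object needs $\Omega(\delta N)$ disjoint recovering sets of size at most two. For fixed $\delta>0$, the bounds for two-query locally decodable codes [6], [7] then give $N=2^{\Omega(K)}$.

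In computation, however, a node can be sent a combination of the vectors of several requests. In this paper, we determine how far this shortens the simplex code. For scalar linear codes and every integer $r\ge2$, we prove the following.

- **Lower bound (Theorem 2).** Over any field, efficiency above $\frac12-\frac1{200r}$ requires $N\ge (K/32r)^{r/4}$, even with adaptive and nonlinear queries.
- **Construction (Theorem 3).** Let $d=r\lceil\log 2K\rceil$. Over any field with at least $2dr$ elements, efficiency $\frac12-\frac1r$ is achieved with $N\le(2d)^{6(d+1)}$, using batches of at most $d$ requests.

For large $K$ and $K\le N\le2^{\sqrt K}$, these bounds determine the gap to $1/2$ within a factor $O(\log\log N)$ (Theorem 4). The lower bound also covers file download. The construction is specific to computation and does not contradict the download results of [1].

Combining inputs and decoding by interpolation is standard in coded computing [9]–[12]. Those codes are designed for a prescribed pattern of products, whereas here one storage code must work for each of $K$ possible hot matrices. The ratio $1/2$ is familiar from interference alignment, where the scheme of Cadambe and Jafar [13] approaches it with exponentially many dimensions. Li and Özgür [14] bounded the dimension needed for generic channels by studying subspaces that are almost invariant under diagonal matrices. Our converse starts from such a subspace too, but must handle arbitrary coefficients. It uses Petridis' proof of Plünnecke's inequality [16] (see [17] for subspace versions) and the principal partition of a matroid [18]. The construction combines Reed–Muller decoding along lines with the dimension count of the method of multiplicities [15].

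*Organization:* Section II defines the model, and Section III gives two examples. Section IV proves the outer bounds. Section V constructs the codes. Section VI combines the two into a trade-off between efficiency and the number of nodes.

## II. Problem Formulation

We have $K\ge2$ matrices $A_1,\dots,A_K$ of equal size over a field $\mathbb F$. An $(N,K)$ code consists of functions $g_1,\dots,g_K:\{1,\dots,N\}\to\mathbb F$, and node $v$ stores
$$G_v=\sum_{j=1}^K g_j(v)A_j .$$
A *query* sends a vector $z$ to a node $v$ and returns $G_vz$. Each node answers $\mu$ queries per unit time. A *request* for $A_i$ supplies a vector $x$ and asks for $A_ix$.

A dispatcher, which knows the code but not the matrices, collects requests into batches. It may serve a batch by any deterministic procedure, adaptive or nonlinear, that is correct for all matrices and request vectors. Arithmetic is exact and only queries are charged. We are interested in matrices that are large compared with a batch, so a batch counts as servable only if it can be served for matrices of every size. Logarithms are to base 2.

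**Definition 1 (Service Capacity Region and Efficiency).** The service capacity region $\mathcal S$ is the closure of the set of vectors $\frac{\mu}{m}(t_1,\dots,t_K)$ such that a batch with $t_i$ requests for $A_i$, $1\le i\le K$, can be served with at most $m$ queries to each node. The *efficiency* is the largest $\eta$ such that $\mathcal S$ contains every $\lambda\ge0$ with $\sum_i\lambda_i\le\eta N\mu$.

Routing a request to a recovering set is one admissible procedure, so $\mathcal S$ contains the region of [1]. Batches can be concatenated and requests can be dropped, so $\mathcal S$ is convex and closed downwards. Hence the efficiency is at least $\eta$ exactly when each matrix alone can be served at rate $\eta N\mu$.

**Lemma 1.** If $t$ requests for $A_i$ can be served with at most $m$ queries per node, then there are $t\times m$ matrices $Q_v$ and $m\times t$ matrices $C_v$ such that
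$$\sum_{v=1}^N g_j(v)\,Q_vC_v=\begin{cases}I_t,&j=i,\\0,&j\ne i.\end{cases}\tag{1}$$

*Proof.* Take $1\times t$ matrices, and let the request vectors be the standard basis of $\mathbb F^t$. Run the dispatcher with all $A_j=0$. Let the columns of $Q_v$ be the vectors sent to node $v$, padded with zeros.

Any tuple $(A_1,\dots,A_K)$ with $G_vQ_v=0$ for all $v$ produces the same queries, answers and output. It therefore has $A_i=0$. Thus each entry of $A_i$, as a linear functional of the tuple, is a linear combination of the entries of the $G_vQ_v$. That is, $A_i=\sum_vG_vQ_vC_v$ for some fixed matrices $C_v$. Comparing the coefficients of $A_j$ gives (1). ∎

## III. Examples of Coded Queries

### A. One Popular Matrix

Let five nodes store $A+\alpha B+\alpha^3C$ over $\mathbb R$, for $\alpha=1,\dots,5$. No two nodes recover $C$, so routing serves $C$ at rate at most $5\mu/3$.

Given two requests $x_0,x_1$ for $C$, send $x_0+\alpha x_1$ to node $\alpha$ instead. The answers are five values of
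$$(A+\alpha B)(x_0+\alpha x_1)+\alpha^3Cx_0+\alpha^4Cx_1 .$$
Interpolation recovers both products, so $C$ is served at rate $2\mu$. The gain comes from the coefficient of $C$ having a higher degree than the others.

### B. Simplex Coding

With several variables, each matrix can have the highest degree in its own direction. In the simplex code, node $y\in\{0,1\}^K\setminus\{0\}$ stores $\sum_jy_jA_j$. Along the $i$th coordinate direction, the coefficient of $A_i$ has degree one and all other coefficients are constant. The length is exponential because there are $K$ variables. In Section V we obtain a large degree gap in $K$ directions with only $O(r\log K)$ variables.

## IV. Outer Bounds for All Codes

This section uses only (1), which remains true over an extension field. We may therefore assume that $\mathbb F$ is infinite. A space of functions with no common zero on a finite set then contains a function with no zero on that set.

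### A. The Simplex Efficiency Cannot Be Exceeded

For routing with binary codes, the last assertion below is [4, Corollary 2].

**Theorem 1.** In a code of efficiency $\eta$, for any $s$ of the matrices, at least $(2-2^{1-s})\eta N$ nodes have a nonzero coefficient for one or more of them. In particular, $\eta\le2^{K-1}/(2^K-1)$.

*Proof.* Relabel the $s$ matrices so that they come last. Let $\Omega_i$ be the set of nodes at which some $g_j$ with $j\ge i$ is nonzero. Put $N_i=|\Omega_i|$, with $N_{K+1}=0$.

Consider (1) for $A_i$. Choose a combination $u$ of $g_{i+1},\dots,g_K$ with no zero on $\Omega_{i+1}$. Form $Q'$ by placing the $Q_v$, $v\in\Omega_{i+1}$, side by side, and form $C'$ by stacking the corresponding $C_v$. Then $Q'uC'=0$, where $u$ acts as an invertible diagonal matrix of order $mN_{i+1}$. So one of $Q'$ and $C'$ has rank at most $mN_{i+1}/2$.

In the equation for $j=i$, the nodes of $\Omega_{i+1}$ therefore contribute rank at most $mN_{i+1}/2$. The other nodes contribute at most $m(N_i-N_{i+1})$. Hence $t/m\le N_i-N_{i+1}/2$, and so $N_i\ge\eta N+N_{i+1}/2$. Downward induction on $i$ completes the proof. ∎

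### B. Lower Bound on the Number of Nodes

**Theorem 2.** Let $r\ge1$ be an integer. Over any field, an $(N,K)$ code of efficiency greater than $\frac12-\frac1{200r}$ satisfies
$$N\ge\Big(\frac{K}{32r}\Big)^{r/4}.$$

The proof multiplies coefficient functions together in $r$ rounds. In each round, the rank per node of the resulting function spaces grows by a factor of order $K/r$ on a quarter of the nodes. Since rank per node never exceeds one, $N$ must be large. We need three lemmas.

For spaces of functions $H$ and $Y$, where $H$ is scalar-valued, $HY$ denotes the span of the pointwise products. We write $H^l$ for the $l$-fold product and $Y|_S$ for the space of restrictions to $S$. The first lemma is an adaptation of Petridis' argument [16].

**Lemma 2.** Let $\Omega$ be finite, let $H$ be a space of functions $\Omega\to\mathbb F$ containing $1$, and let $Z$ be a space of functions $\Omega\to\mathbb F^m$. Put $\Delta=\dim HZ-\dim Z$. For every $r\ge1$ there is a subspace $Y\subseteq Z$ with
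$$2\dim Y-\dim H^rY\ \ge\ \dim Z-2r\Delta .$$

*Proof.* Let $\kappa=1+1/r$, and choose $Y\subseteq Z$ to minimize $\dim HY-\kappa\dim Y$. Write $c=\dim Z-\dim Y$ and $\Delta_l=\dim H^lY-\dim Y$. Comparing $Y$ with $Z$ gives
$$c+r\Delta_1\le r\Delta.\tag{2}$$

Let $U$ be any space of functions $\Omega\to\mathbb F^m$, and let $f$ be a scalar function. Put $Y'=\{y\in Y:fy\in U\}$. Multiplication by $f$ maps $HY'$ into $HU$. Using this and then the minimality of $Y$,
$$\begin{aligned}\dim H(U+fY)-\dim HU&\le\dim HY-\dim HY'\\&\le\kappa(\dim Y-\dim Y')\\&=\kappa\big(\dim(U+fY)-\dim U\big).\end{aligned}$$

Build $H^lY$ from $Y$ by adding the spaces $fY$ one at a time, with $f$ running over a basis of $H^l$. Summing the inequalities gives $\Delta_{l+1}\le\Delta_1+\kappa\Delta_l$. Hence $\Delta_r\le r(\kappa^r-1)\Delta_1\le2r\Delta_1$. By (2), $c+\Delta_r\le2r\Delta$, which is the claim. ∎

We now fix a code as in Theorem 2 and put $\epsilon=1/(200r)$. We may assume $K>32r$, since otherwise there is nothing to prove.

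Call the last $\lceil K/2\rceil$ matrices *reserved*. Let $\Omega$ be the set of nodes with a nonzero coefficient for some reserved matrix. Since $2^{-K/2}\le2^{-16r}\le\epsilon$, Theorem 1 gives
$$|\Omega|\ge(1-\epsilon)(1-2\epsilon)N\ge(1-3\epsilon)N.$$
Choose a combination $u$ of the reserved $g_j$ with no zero on $\Omega$, and define $h_j=g_j/u$ on $\Omega$. For each unreserved $i$, let
$$H_i=\operatorname{span}\{h_j:j\ne i\}.$$
This space contains $1$.

**Lemma 3.** For each unreserved $i$ there are an integer $m\ge1$ and a space $Y$ of functions $\Omega\to\mathbb F^m$ such that
$$\dim(Y+h_iY)-\dim H_i^rY\ge\tfrac25Nm .$$

*Proof.* Take a solution of (1) with $t\ge(\frac12-\epsilon)Nm$. For $x\in\mathbb F^t$, let $z_x$ be the function $v\mapsto C_vx$. By (1), the map $x\mapsto z_x$ is injective. Let $Z$ consist of those $z_x$ that vanish outside $\Omega$, regarded as functions on $\Omega$. Then
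$$\dim Z\ge t-m(N-|\Omega|)\ge(\tfrac12-4\epsilon)Nm .$$

Define $\pi(z)=\sum_{v\in\Omega}u(v)Q_vz(v)$. For $z_x\in Z$, equation (1) says that $\pi(h_iz_x)=x$ and that $\pi(h_jz_x)=0$ for $j\ne i$. So multiplication by $h_i$ is injective on $Z$, and $h_iZ\cap H_iZ=0$.

This has two consequences. First, $\dim H_iZ+\dim Z\le Nm$, so $\dim H_iZ-\dim Z\le8\epsilon Nm$. Second, since $Z\subseteq H_iZ$, every subspace $Y\subseteq Z$ has $\dim(Y+h_iY)=2\dim Y$. Lemma 2 now supplies $Y$ for which the required difference is at least
$$(\tfrac12-4\epsilon-16r\epsilon)Nm\ge(\tfrac12-20r\epsilon)Nm=\tfrac25Nm.\qquad∎$$

The rank of a function space may be concentrated on a few nodes, so we split the nodes into parts on which it is evenly spread. Call a space $P$ of scalar functions *balanced on* a nonempty set $T$, with *density* $\rho>0$, if
$$\dim P|_T=\rho|T|\qquad\text{and}\qquad\dim P|_S\ge\rho|S|\quad\text{for all }S\subseteq T.$$
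In that case $\rho\le1$, and $P$ has no common zero on $T$. The next lemma is the standard principal partition [18].

**Lemma 4.** Let $R$ be a space of scalar functions with no common zero on a finite nonempty set $T$. There is an ordered partition $S_1,\dots,S_q$ of $T$ such that
$$R_a=\{f\in R:f=0\text{ on }S_1\cup\dots\cup S_{a-1}\}$$
is balanced on $S_a$, with densities $\sigma_1\le\dots\le\sigma_q$. Moreover, $\dim R|_{S_1\cup\dots\cup S_a}=\sum_{l\le a}\sigma_l|S_l|$.

*Proof.* Choose $S_a$ among the nonempty subsets $S$ of the remaining points to minimize $\dim R_a|_S/|S|$, and call the minimum $\sigma_a$. We have $\sigma_1>0$. For a set $S$ of points remaining after step $a$,
$$\dim R_a|_{S_a\cup S}=\dim R_a|_{S_a}+\dim R_{a+1}|_S .$$
Minimality then gives $\sigma_{a+1}\ge\sigma_a$. Iterating the same identity gives the dimension formula. ∎

*Proof of Theorem 2.* Choose disjoint sets $I_1,\dots,I_r$ of unreserved indices, each of size $K'=\lfloor K/2r\rfloor$. Put
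$$L_k=\operatorname{span}\big(\{1\}\cup\{h_i:i\in I_k\}\big),\qquad\Lambda=K'/8\ge K/(32r)>1 .$$

A *system of level $k$* is an ordered partition $T_1,T_2,\dots$ of $\Omega$, together with subspaces $P_a\subseteq L_1\cdots L_k$, such that

- $P_a$ vanishes on $T_1\cup\dots\cup T_{a-1}$, and
- $P_a$ is balanced on $T_a$, with some density $\rho_a$.

Its potential is $\Phi=\sum_a|T_a|\log\rho_a$, which is at most $0$. The constant functions on the single part $\Omega$ form a system of level $0$, with $\Phi\ge-N\log N$.

We show that, for $k<r$, a system of level $k$ can be refined to one of level $k+1$ whose potential is larger by at least $\frac N4\log\Lambda$. After $r$ rounds this gives $\frac r4\log\Lambda\le\log N$, as required.

*Step 1 (Refinement).* Apply Lemma 4 to $P_aL_{k+1}$ on $T_a$, for each $a$. Listing the new parts of $T_1$ first, then those of $T_2$, and so on, gives a system of level $k+1$.

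Since $P_aL_{k+1}\supseteq P_a$ and $P_a$ is balanced, the first new part of $T_a$ has density at least $\rho_a$. So do all its later parts.

Let $B_a$ be the union of the new parts of $T_a$ with density at most $\Lambda\rho_a$. These parts form an initial segment, so
$$\dim(P_aL_{k+1})|_{B_a}\le\Lambda\rho_a|T_a|.\tag{3}$$
It remains to show that at least $N/4$ nodes of $\Omega$ lie outside $\bigcup_aB_a$.

*Step 2 (One $h_i$ is a quotient on most of the sets $B_a$).* For $i\in I_{k+1}$, let $P_{a,i}$ be the space of those $p\in P_a$ for which $h_ip$ agrees on $B_a$ with an element of
$$\sum_{j\in I_{k+1},\ j<i}h_jP_a .$$
Let $c_{a,i}$ be the codimension of $P_{a,i}$ in $P_a$. It equals the increase in dimension on $B_a$ when $h_iP_a$ is added to this sum. By (3), $\sum_ic_{a,i}\le\Lambda\rho_a|T_a|$.

Let $O_{a,i}$ be the set of common zeros of $P_{a,i}$ in $T_a$. Since $P_a$ is balanced,
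$$\rho_a|O_{a,i}|\le\dim P_a|_{O_{a,i}}\le c_{a,i}.$$
Thus $\sum_i\sum_a|O_{a,i}|\le\Lambda N$. Fix an index $i\in I_{k+1}$ with
$$\sum_a|O_{a,i}|\le\Lambda N/K'=N/8.\tag{4}$$

Put $B_a'=B_a\setminus O_{a,i}$, and choose $p_a\in P_{a,i}$ with no zero on $B_a'$. We have $p_a\in P_aH_i$, and $h_ip_a$ agrees on $B'_a$ with an element of $P_aH_i$.

*Step 3 (The sets $B'_a$ cannot cover too much).* Take $m$ and $Y$ from Lemma 3 for this $i$. By Step 2, multiplication by $p_a$ maps $(Y+h_iY)|_{B_a'}$ injectively into $(P_aH_iY)|_{B_a'}$. Therefore
$$\dim(Y+h_iY)|_{B_a'}\le\dim(P_aH_iY)|_{T_a}.\tag{5}$$

The spaces $L_1,\dots,L_k$ lie in $H_i$, and $k+1\le r$. So $P_aH_iY$ is a subspace of $H_i^rY$ that vanishes on $T_1\cup\dots\cup T_{a-1}$. For each $a$, choose elements of this subspace that restrict to a basis of $(P_aH_iY)|_{T_a}$. Together, the chosen functions have block triangular form and are linearly independent. Hence
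$$\sum_a\dim(P_aH_iY)|_{T_a}\le\dim H_i^rY.\tag{6}$$

A function on $\Omega$ is determined by its restrictions to the sets $B'_a$ and to the remaining nodes. By (5) and (6),
$$\dim(Y+h_iY)\le\dim H_i^rY+m\,\Big|\Omega\setminus\bigcup_aB_a'\Big| .$$
Lemma 3 gives $|\Omega\setminus\bigcup_aB_a'|\ge2N/5$. By (4), at least $2N/5-N/8>N/4$ nodes of $\Omega$ lie outside $\bigcup_aB_a$. ∎

## V. Multivariate Polynomial Coded Systems

In this section we construct codes whose length nearly meets Theorem 2. Fix an integer $r\ge2$ and set
$$b=\lceil\log2K\rceil,\qquad d=rb,\qquad n=d+1,\qquad t=d-b+1 .$$

**Lemma 5.** Let $S$ be a finite set of at least $2d$ nonzero elements of $\mathbb F$. There are directions $w_1,\dots,w_K\in S^n$ and homogeneous polynomials $f_1,\dots,f_K$ of degree $d$ in $n$ variables with the following property. For every $y\in\mathbb F^n$, the polynomial $f_j(y+\xi w_i)$ in $\xi$ is monic of degree $d$ if $j=i$, and has degree less than $b$ if $j\ne i$.

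*Proof.* The forms of degree $d$ in $d+1$ variables make up a space of dimension $\binom{2d}{d}$. Fix a direction $w\ne0$, and change coordinates so that $w$ is the first basis vector. If no monomial of $f$ is divisible by $y_1^b$, then $f(y+\xi w)$ has degree less than $b$ for every $y$. This imposes $\binom{2d-b}{d}$ linear conditions, and
$$\binom{2d-b}{d}\Big/\binom{2d}{d}=\prod_{l=0}^{b-1}\frac{d-l}{2d-l}\le2^{-b}\le\frac1{2K}.$$
Consequently, for any $2K-1$ directions, some nonzero form has degree less than $b$ along all of them.

Draw $w_1,\dots,w_{2K}$ independently and uniformly from $S^n$. For each $j$, choose such a form $f_j$ for the directions other than $w_j$, by a rule that depends only on those directions. Then $f_j$ is independent of $w_j$. By the Schwartz–Zippel lemma, $f_j(w_j)=0$ with probability at most $d/|S|\le1/2$.

Some outcome therefore has at least $K$ indices with $f_j(w_j)\ne0$. Keep $K$ of them and scale so that $f_j(w_j)=1$. The coefficient of $\xi^d$ in $f_j(y+\xi w_j)$ is $f_j(w_j)$, so this polynomial is monic of degree $d$. ∎

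A node placed at a point $y\in\mathbb F^n$ stores $\sum_jf_j(y)A_j$.

**Lemma 6.** Any $d+t$ nodes at distinct points of a line with direction $w_i$ can serve $t$ requests for $A_i$, with one query each.

*Proof.* Along the line $y+\xi w_i$, the stored matrix is $\phi(\xi)A_i+J(\xi)$. Here $\phi$ is a known monic polynomial of degree $d$, and $\deg J\le b-1$.

Given requests $x_0,\dots,x_{t-1}$, let $x(\xi)=\sum_lx_l\xi^l$, which has degree at most $d-b$. Send $x(\xi)$ to the node with parameter $\xi$. The answers are $d+t$ values of
$$\phi(\xi)\,A_ix(\xi)+J(\xi)x(\xi).$$
This polynomial has degree less than $d+t$, so the dispatcher can interpolate it. The second term has degree at most $d-1$. The quotient on division by $\phi$ is therefore $A_ix(\xi)$, whose coefficients are the requested products. ∎

**Theorem 3.** Let $r\ge2$, $d=r\lceil\log2K\rceil$ and $|\mathbb F|\ge2dr$. There is an $(N,K)$ code over $\mathbb F$ with
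$$N\le(2d)^{6(d+1)}\qquad\text{and}\qquad\eta\ge\frac12-\frac1r .$$
This efficiency is achieved with batches of at most $d$ requests, each of which sends one query to each of at most $2d$ nodes.

*Proof.* We place the nodes so that, for each $i$, all but a fraction $1/r$ of them split into groups to which Lemma 6 applies. Note that $d+t\le2d$ and $r\le d$.

*Case 1 (characteristic zero or greater than $2d$).* Take $S=\{1,\dots,2d\}$ and $\ell=4nd^2r\le(2d)^6$. Index the nodes by the integer box $\{1,\dots,\ell\}^n$, and place each node at the image of its index in $\mathbb F^n$. Several nodes may share a point.

Regard $w_i$ as an integer vector and partition the box into maximal arithmetic progressions with difference $w_i$. The first point of each progression has a coordinate at most $2d$, so there are at most $2dn\ell^{n-1}$ progressions. Cut each into segments of $d+t$ consecutive points, leaving fewer than $2d$ points over. The points of a segment are distinct in $\mathbb F^n$. The fraction of nodes left over is at most $4nd^2/\ell=1/r$.

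*Case 2 (characteristic $p$ with $0<p\le2d$).* Let $p^s$ be the least power of $p$ that is at least $2dr$, so that $p^s\le4d^3$. Since $|\mathbb F|\ge2dr$, there is $\theta\in\mathbb F$ such that $1,\theta,\dots,\theta^{s-1}$ are independent over $\mathbb F_p$. Let $U$ be their $\mathbb F_p$-span, and let $U'$ be the $\mathbb F_p$-span of $1,\theta,\dots,\theta^{2s-2}$. Then $U\cdot U\subseteq U'$ and $|U'|\le|U|^2\le(2d)^6$.

Take $S=U\setminus\{0\}$ and place one node at each point of $(U')^n$. The cosets of the additive subgroup $Uw_i$ partition the nodes into collinear sets of size $|U|$. Cutting these into groups of $d+t$ leaves a fraction at most $2d/|U|\le1/r$.

In both cases $N\le(2d)^{6n}$. Serving a batch on every group gives
$$\eta\ge\Big(1-\frac1r\Big)\frac{t}{d+t}\ge\frac12\Big(1-\frac1r\Big)^2\ge\frac12-\frac1r.\qquad∎$$

**Remark 1.** The dispatcher's work in Lemma 6 is $O(d^2)$ additions and scalings of vectors per batch, or $O(r\log K)$ per request. For large matrices this is negligible compared with one matrix–vector product.

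## VI. Effect of Adding Nodes

Let $\eta^*(N,K)$ be the supremum of the efficiencies of $(N,K)$ codes over $\mathbb F$.

**Theorem 4.** Let $K\ge2^{20}$, $K\le N\le2^{\sqrt K}$ and $|\mathbb F|\ge K$. Then
$$\frac1{3400}\cdot\frac{\log K}{\log N}\ \le\ \frac12-\eta^*(N,K)\ \le\ 200\cdot\frac{\log K\,\log\log N}{\log N}.$$
The left inequality holds over every field.

*Proof.* For the left inequality, let $r=\lfloor16\log N/\log K\rfloor+1$, so that $r\le17\log N/\log K$. Then
$$\frac K{32r}\ge\frac{\sqrt K\log K}{544}\ge K^{1/4},$$
and hence $(K/32r)^{r/4}\ge K^{r/16}>N$. By Theorem 2, no code has efficiency above $\frac12-\frac1{200r}$.

For the right inequality, let $x=\log N/(50\log K\log\log N)$ and $r=\lfloor x\rfloor$. The claimed bound is $4/x$, which is trivial if $r<2$. Otherwise
$$4\le d\le3r\log K\le\frac{3\log N}{50\log\log N}.$$
In particular $2dr\le(\log N)^2\le K$, so Theorem 3 applies. The length $N_0$ of its code satisfies
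$$\log(rN_0)\le(6d+7)\log2d\le10d\log\log N\le\log N .$$
Use $\lfloor N/N_0\rfloor$ copies of this code and leave the other nodes idle. Fewer than $N/r$ nodes are idle, so the efficiency is at least
$$\Big(1-\frac1r\Big)\Big(\frac12-\frac1r\Big)\ge\frac12-\frac2r\ge\frac12-\frac4x.\qquad∎$$

Matching the simplex code very closely still takes exponential length.

**Corollary 1.** For $K\ge201$ and over any field, efficiency at least $\frac12-\frac1K$ requires $N\ge6^{\lfloor K/201\rfloor/4}$.

*Proof.* Apply Theorem 2 with $r=\lfloor K/201\rfloor$. ∎

## VII. Concluding Remarks

Coding across requests does not raise the efficiency of scalar linear codes above that of the simplex code. Over large fields, it does reduce the length needed to come within a fixed $\epsilon$ of that efficiency, from exponential in $K$ to $K^{O(\epsilon^{-1}\log\log K)}$. The factor $1/\epsilon$ in the exponent is necessary.

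The factor $\log\log N$ in Theorem 4 remains open. In particular, we do not know whether polynomially many nodes suffice for each fixed $\epsilon$. We have not treated codes that split the matrices into blocks, or the numerical stability of interpolation over the reals.
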